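# Stochastic-action selection under a matroid budget: an exact algorithm at height two, and nearly tight query lower bounds beyond

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent attempts independent actions until one succeeds, and collects that action's reward. Blatz, Fishkind and Priebe showed that, under a cardinality budget, optimal selections can be chosen nested and are found greedily. We ask how far this extends when the budget is a matroid given by an independence oracle. Among loopless matroids, nesting is guaranteed only for uniform ones. Efficient exact solution extends to all matroids of height at most two, where the height is the length of a longest chain of cyclic flats. At height three, a $(1-\varepsilon)$-approximation requires $2^{\Omega(\varepsilon^{-1/3})}$ queries in the worst case. With unrestricted height it requires $2^{\Omega(\varepsilon^{-1/2})}$. Both bounds are unconditional and hold for randomized algorithms. We give approximation schemes matching both up to logarithmic factors in the exponent, the first for every fixed height.

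**Keywords** Matroid constraint · Submodular function · Oracle lower bound · Approximation scheme

## 1 The problem

Let $\mathcal A$ be a set of $n$ *actions*. Action $\alpha$ has *reward* $r_\alpha>0$ and succeeds with *probability* $p_\alpha\in(0,1)$, independently of the others. For $A=\{\alpha_1,\dots,\alpha_m\}$, listed by nonincreasing reward, put

$$f(A):=\sum_{i=1}^m Q_i\,p_{\alpha_i}r_{\alpha_i},\qquad Q_i:=\prod_{j<i}(1-p_{\alpha_j}).\tag{1}$$

Given a matroid $M$ on $\mathcal A$, we study

$$P(\mathcal A,r,p,M):\qquad\text{maximize } f(A)\quad\text{such that } A \text{ is independent in } M.$$

Here $f(A)$ is the expected reward of an agent who works down the list and stops at the first success. It is also the expected largest reward among the successful members of $A$, so no other order is better. The matroid says which actions may be selected together, as when there are separate quotas for different resources.

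The numbers $p,r$ are rational and given explicitly, while $M$ is accessed through independence queries. We discard loops and write OPT for the optimal value. An independent set is *$\varepsilon$-optimal* if its value is at least $(1-\varepsilon)\mathrm{OPT}$.

Blatz et al. (2010) solved the uniform case in $O(n^2)$ operations, by proving that optimal solutions for successive budgets can be chosen nested. We measure departure from that case as follows. A *cyclic flat* is a flat that is a (possibly empty) union of circuits. The *height* of $M$ is the largest $h$ for which there are cyclic flats $Z_0\subsetneq\dots\subsetneq Z_h$.

Uniform matroids have height at most one. Paving matroids and direct sums of two uniform matroids have height at most two. Apart from loops and coloops, the matroids of height at most two are the elementary split matroids of Bérczi et al. (2023).

The main result is the pair of lower bounds in Theorem 9. With Theorems 5 and 16, it gives three regimes.

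| Matroids | Queries needed for an $\varepsilon$-optimal set | Sufficient time |
|---|---|---|
| height $\le2$ | | $O(n^3)$ operations, exact |
| height $\le h$, for fixed $h\ge3$ | $2^{\Omega(\varepsilon^{-1/3})}$ | $2^{O(\varepsilon^{-1/3}\log^3(1/\varepsilon))}\cdot\mathrm{poly}$ |
| all | $2^{\Omega(\varepsilon^{-1/2})}$ | $2^{O(\varepsilon^{-1/2}\log^5(1/\varepsilon))}\cdot\mathrm{poly}$ |

Here poly denotes a polynomial in the input length. The hard instances have length polynomial in $1/\varepsilon$, so this factor cannot absorb the lower bounds.

Sections 1.1 and 1.2 discuss earlier work. The proofs, in Sect. 2, can be read without them.

### 1.1 The problem is a special case of maximizing an expected maximum

The uniform case is also the simultaneous search problem of Chade and Smith (2006), who proved the greedy algorithm optimal. Kapur and Hong (2022) showed that with a knapsack budget the problem is NP-complete and has a fully polynomial approximation scheme.

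The partition matroid case contains single-item sequential posted pricing, with one part for each buyer and one action for each price. That problem has a polynomial approximation scheme (Chakraborty et al. 2010) and is NP-hard (Xiao et al. 2020). Thus NP-hardness for unrestricted matroids is already implicit in the literature.

For general reward distributions under a cardinality budget, there are schemes with running time $t(\varepsilon)\cdot\mathrm{poly}$ (Mehta et al. 2020; Segev and Singla 2021). Polynomial approximation schemes are known for constraints whose exact-weight problem has a pseudopolynomial algorithm (Chen et al. 2016), and for boundedly many packing constraints (Liu 2026). Liu's hardness results encode hard linear optimization problems, so they do not apply to matroids.

### 1.2 The problem is also a case of submodular maximization over a matroid

Since $f$ is nondecreasing and submodular, the ratio $1-1/e$ is attainable for every matroid (Calinescu et al. 2011). The usual oracle lower bounds for submodular maximization conceal the objective, whereas here it is fully known.

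The closest oracle lower bound we know is due to Doron-Arad et al. (2023b). They use paving matroids to exclude fully polynomial schemes for linear optimization over a matroid with an additional linear constraint. They also exclude a pseudopolynomial exact-weight algorithm, so the scheme of Chen et al. (2016) does not cover all matroids. An exponent of about $\varepsilon^{-1/2}$ is known to be optimal for a load balancing problem, under the Exponential Time Hypothesis (Chen et al. 2022).

We know of no earlier superpolynomial query lower bound for our problem, and no earlier result relating its complexity to height. Borrowed techniques are credited where they are used.

## 2 The results

Write $\rho$ and $\mathrm{cl}$ for matroid rank and closure. Put $w_\alpha:=-\ln(1-p_\alpha)$, and let $g_\alpha:=w_\alpha\mathbf 1_{[0,r_\alpha)}$, a function on $[0,\infty)$. For a vector $x\ge0$ define

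$$W_x:=\sum_\alpha x_\alpha g_\alpha,\qquad F(x):=\int_0^\infty\bigl(1-e^{-W_x(t)}\bigr)\,dt .$$

We identify sets with their incidence vectors. The probability that no action of $A$ with reward above $t$ succeeds is $e^{-W_A(t)}$, so $f(A)=F(A)$. The function $F$ is concave; Gravin et al. (2024) use a related relaxation. We have $\partial_\alpha F(x)=\int e^{-W_x}g_\alpha$, and Taylor's theorem gives

$$F(y)\ge F(x)+\nabla F(x)\cdot(y-x)-\tfrac12\int e^{-\min(W_x,W_y)}(W_y-W_x)^2 .\tag{2}$$

We first restate the conditioning identity of Blatz et al. (2010, Propositions 7–9).

**Proposition 1** *For $B\subseteq\mathcal A$, let $f^B$ be the objective with adjusted rewards $r^B_\alpha:=\int_0^{r_\alpha}e^{-W_B}$. Then $f(B\cup A)=f(B)+f^B(A)$ for every $A$ disjoint from $B$.*

*Proof* We have $f(B\cup A)-f(B)=\int e^{-W_B}(1-e^{-W_A})$. Substitute $s=\int_0^te^{-W_B}$. □

**Example 2** Let $\alpha,\beta,\gamma$ have rewards $4,\ 1.2,\ 1$ and probabilities $.2,\ .75,\ .8$, and forbid selecting both $\alpha$ and $\beta$. The singletons have values $.8,\ .9,\ .8$, while $f(\{\alpha,\gamma\})=1.44$ and $f(\{\beta,\gamma\})=1.1$. So the best singleton is not contained in the best feasible pair.

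**Proposition 3** *A loopless matroid is uniform if and only if, for all $p$ and all injective $r$, best independent sets of successive cardinalities can be chosen nested.*

*Proof* The uniform case is Proposition 10 of Blatz et al. (2010). A nonuniform loopless matroid has a circuit $C$ with $|C|\ge2$ and an element $\gamma\notin\mathrm{cl}(C)$. Choose distinct $\alpha,\beta\in C$ and put $B:=C\setminus\{\alpha,\beta\}$.

Give $\alpha,\beta,\gamma$ the data of Example 2. Give the members of $B$ probability $1/2$ and distinct rewards in $[R,R+1]$, and give all other actions sufficiently small distinct rewards. Then $f(A)=R(1-2^{-|A\cap B|})+O(1)$. For large $R$, the best sets of sizes $|B|+1$ and $|B|+2$ therefore contain $B$. For $A\supseteq B$ we have $f(A)=f(B)+2^{-|B|}f(A\setminus B)$. Hence these best sets are uniquely $B\cup\{\beta\}$ and $B\cup\{\alpha,\gamma\}$. □

**Proposition 4** *Let $M$ have height at most $h$.*

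*(a) If $C_1,\dots,C_s$ are circuits and $C_i\not\subseteq\mathrm{cl}(C_1\cup\dots\cup C_{i-1})$ for each $i$, then $s\le h$.*

*(b) Every minor of $M$ has height at most $h$.*

*Proof* The closure of a union of circuits is a cyclic flat, which gives (a). Taking closures in $M$ turns a strict chain of cyclic flats of a restriction into such a chain in $M$. Contractions follow by duality, since the cyclic flats of the dual are the complements of those of $M$. □

**Theorem 5** *If $M$ has height at most two, then $P(\mathcal A,r,p,M)$ can be solved exactly with $O(n^3)$ arithmetic operations and queries.*

*Proof* Select all coloops and remove them using Proposition 1. If any actions remain, then $\emptyset$ and the ground set are now distinct cyclic flats. Let $k$ be the rank.

Run the greedy algorithm of Blatz et al., ignoring $M$. That is, put $G_0:=\emptyset$ and $G_i:=G_{i-1}\cup\{\gamma_i\}$, where $\gamma_i\notin G_{i-1}$ maximizes $p_\gamma r_\gamma^{G_{i-1}}$.

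Any $k$-set $X$ can be transformed into $G_k$ by single exchanges that do not decrease $f$. Indeed, suppose $G_{i-1}\subseteq X$ and $\gamma_i\notin X$. In the instance adjusted for $G_{i-1}$, replace the last action of $X\setminus G_{i-1}$ by $\gamma_i$. The last summand of (1) does not decrease, and reordering can only help. (This is the exchange in Proposition 1 of Blatz et al.) In particular, $G_k$ is optimal if it is independent.

Otherwise, find a circuit in $G_k$ and let $H$ be its closure. Then $H$ is a nonempty cyclic flat, $\rho(H)<k$, and $|G_k\cap H|>\rho(H)$. The exchanges leading from an optimal basis to $G_k$ must pass through a set $X$ with

$$|X|=k,\qquad |X\cap H|=\rho(H),\tag{3}$$

and this set has value at least OPT.

We claim that every set $X$ satisfying (3) is independent. If not, let $H'$ be the closure of a circuit in $X$. Then $\rho(H')<k$ and $|X\cap H'|>\rho(H')$, so $H'\ne H$. Since the height is at most two, $H$ and $H'$ are incomparable, $H\cup H'$ spans, and $H\cap H'$ contains no circuit. Submodularity gives the contradiction

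$$\rho(H)+\rho(H')\ge k+|H\cap H'|\ge|X\cap H|+|X\cap H'|>\rho(H)+\rho(H').$$

It remains to maximize $f$ subject to (3). Scan the actions by nondecreasing reward, recording the best value for each pair of counts inside and outside $H$. Selecting $\alpha$ changes a value $V$ to $p_\alpha r_\alpha+(1-p_\alpha)V$, which is increasing in $V$. So this dynamic program is correct, and it takes $O(nk^2)$ operations. □

We turn to the lower bounds. Both use the following actions.

**Example 6** There are $N$ *levels*, where $N\ge4$ is even. Each level has one *heavy* action of *size* $1$ and $d$ *light* actions of size $1/d$. Put $\delta_1:=(N+1)/N$ and $\delta_j:=1/N$ for $j\ge2$, and define

$$K_j:=\sum_{i=j}^N\frac1{N+i},\qquad t_j:=\sum_{i=1}^j\delta_ie^{K_i}.$$

An action of size $\lambda$ at level $j$ has reward $t_j$ and probability $1-e^{-\lambda/(N+j)}$.

For a set $A$, let $1+a_j$ be its total size at level $j$, and put $E(A):=\sum_ja_j^2$. For a set $T$ of $N/2$ levels, let $L_T$ consist of all light actions at levels in $T$. Let $A_T$ consist of $L_T$ and the heavy actions at the other levels. Thus $E(A_T)=0$.

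**Proposition 7** *The data of Example 6 can be perturbed to rationals of $O(\log n)$ bits, with distinct rewards, so that the following holds. If $A$ has total size at most $N$ and $E(A)\ge1/4$, then for every $T$,*

$$f(A)<\Bigl(1-\frac{E(A)}{800N^3}\Bigr)f(A_T).$$

*Proof* Begin with the unperturbed data. Put $D_j:=\sum_{i\ge j}a_i/(N+i)$ and $D_{N+1}:=0$. On $[t_{j-1},t_j)$ we have $W_A=K_j+D_j$, so $f(A)=t_N-\sum_j\delta_je^{-D_j}$. Since $\sum_{j\le i}\delta_j=(N+i)/N$, we have $\sum_j\delta_j=2$ and $\sum_j\delta_jD_j=\frac1N\sum_ia_i$. Therefore

$$f(A)=t_N-2+\frac1N\sum_ja_j-\sum_j\delta_j\bigl(e^{-D_j}-1+D_j\bigr).$$

In particular, $f(A_T)=t_N-2\le2e-2$.

By assumption $\sum_ja_j\le0$. Since $|a_j|\le1$, we have $|D_j|\le1$, so $e^{-D_j}-1+D_j\ge D_j^2/6$. Also $a_j=(N+j)(D_j-D_{j+1})$, so $E(A)\le16N^2\sum_jD_j^2$. Together these give

$$f(A_T)-f(A)\ge\frac{E(A)}{96N^3}.$$

All rewards are below $6$, so $f$ is $6$-Lipschitz in each datum. Rounding on a grid of inverse-polynomial spacing can thus make the rewards distinct while changing every value of $f$ by at most $1/(1600N^3)$. As $E(A)\ge1/4$, the difference remains greater than $E(A)/(200N^3)$. Moreover $f(A_T)$ remains below $4$. □

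**Proposition 8** *Fix the actions, a matroid $M_0$, and a random matroid $M_T$. Suppose that every independent set of $M_0$ is independent but not $\varepsilon$-optimal in every $M_T$. Suppose also that each fixed dependent set of $M_0$ is independent in $M_T$ with probability at most $\pi$. Then an algorithm making at most $q$ queries finds an $\varepsilon$-optimal set for $M_T$ with probability at most $(q+1)\pi$.*

*Proof* Fix the algorithm's random choices and run it on $M_0$. Consider its queries and its output. With probability at least $1-(q+1)\pi$, each has the same status in $M_T$ as in $M_0$. In that event the run on $M_T$ is identical, and its output is not $\varepsilon$-optimal. □

**Theorem 9** *Let $\varepsilon$ be sufficiently small. Consider randomized algorithms that return an $\varepsilon$-optimal set with probability at least $1/2$.*

*(a) On matroids of height at most three, $2^{\Omega(\varepsilon^{-1/3})}$ queries are necessary in the worst case, even with $n=O(\varepsilon^{-1/3})$.*

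*(b) On arbitrary matroids, $2^{\Omega(\varepsilon^{-1/2})}$ queries are necessary in the worst case, even with $n=O(1/\varepsilon)$.*

*In both cases the rewards can be taken distinct, and all data can have $O(\log n)$ bits each.*

*Proof* Use the actions of Proposition 7, and choose $T$ uniformly among the sets of $N/2$ levels. Each matroid below is the direct sum of the uniform matroid of rank $N/2$ on the heavy actions and a matroid of rank at most $dN/2$ on the light actions. So independent sets have total size at most $N$.

(a) Take $d=2$, and let $N$ be the largest even integer with $3200N^3\varepsilon\le1$. On the light actions we use the matroids from the matroid parity lower bound of Lovász (1981) and Jensen and Korte (1982).

In $M_0$, a light set is independent if it has at most $N$ elements and is none of the sets $L_{T'}$. In $M_T$, the set $L_T$ is independent too. Two excluded sets share at most $N-2$ elements, so the light parts are sparse paving matroids. Their nonempty proper cyclic flats are the excluded sets, so they have height at most two. The direct sums have height at most three.

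The set $A_T$ is independent in $M_T$. An independent set of $M_0$ with $E=0$ would have total size $N$, hence exactly $N/2$ heavy actions. Its light part would then be an excluded set. So every independent set of $M_0$ has $E\ge1/4$, and by Proposition 7 it is not $\varepsilon$-optimal in $M_T$. Proposition 8 applies with $\pi=1/\binom N{N/2}$ and gives $q+1\ge\frac12\binom N{N/2}$.

(b) Let $N$ be the largest multiple of $8$ with $78400N^2\varepsilon\le1$, and take $d=7N/4$. We adapt the quadratic hiding function of Feige et al. (2011) to define a constraint. For a set $S$ of levels, put

$$c_0(S):=2N|S|-|S|^2,\qquad c_T(S):=c_0(S)+\bigl(|S\cap T|-|S\setminus T|-N/8\bigr)_+^2 ,$$

where $z_+:=\max(z,0)$.

The second difference of $c_0$ in two distinct elements is $-2$, and that of the added term lies in $[-2,2]$. So both functions are submodular.

Both are also nondecreasing. Adding a level raises $c_0$ by $2N-2|S|-1>0$. If it lowers the added term, it does so by at most $2(|S\cap T|-|S\setminus T|)-1$. The net change is then at least $2N-4|S\cap T|\ge0$.

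For $c\in\{c_0,c_T\}$, call a light set independent if it has at most $dN/2$ elements and, for every $S$, at most $c(S)$ elements at levels in $S$. Equivalently, each of its subsets $Y$ satisfies

$$|Y|\le\min\{dN/2,\ c(\text{levels of }Y)\}.$$

The right side is an integer-valued, nondecreasing, submodular function of $Y$ vanishing at $\emptyset$. Such a function defines a matroid in this way (Edmonds 1970). We obtain $M_0$ and $M_T$, and independence in $M_0$ implies independence in $M_T$.

The set $A_T$ is independent in $M_T$, because with $a:=|S\cap T|$,

$$c_T(S)\ge c_T(S\cap T)=2Na-a^2+(a-N/8)_+^2\ge2Na-Na/4=da .$$

Now let $A$ be independent in $M_0$. Choose a set $S$ of $N/2$ levels at which $A$ has no heavy action. The total size of $A$ on $S$ is at most $c_0(S)/d=\frac67|S|$. By Cauchy–Schwarz, $E(A)\ge|S|/49=N/98$. By Proposition 7, $A$ is not $\varepsilon$-optimal in $M_T$.

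Finally, fix a dependent set of $M_0$. If it violates one of the two cardinality bounds, it is dependent in $M_T$. Otherwise, fix an $S$ whose constraint it violates. It can be independent in $M_T$ only if $c_T(S)>c_0(S)$, that is, only if $|S\cap T|-|S|/2>N/16$. By the inequality of Hoeffding (1963) for sampling without replacement, this has probability at most

$$\exp\bigl(-2(N/16)^2/|S|\bigr)\le e^{-N/128}.$$

Proposition 8 gives $q+1\ge\frac12e^{N/128}$. □

We next show that both exponents are correct. From now on $\varepsilon=2^{-\Lambda}$ for a sufficiently large integer $\Lambda$. It is enough to achieve error $O(\varepsilon)$. The first step is a standard discretization; compare Chen et al. (2016).

**Proposition 10** *Suppose $\mathrm{OPT}\le1$. By deleting and modifying actions, one can make every reward a number $\varepsilon(1+\varepsilon)^i$ in $[\varepsilon,1/\varepsilon]$ and every probability a power of $1/(1+\varepsilon)$. The value of each independent set changes by $O(\varepsilon)$.*

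*Proof* Deleting the actions with reward below $\varepsilon$ costs at most $\varepsilon$.

Next replace $(p,r)$ by $(\varepsilon pr,1/\varepsilon)$ whenever $r>1/\varepsilon$. Let $A$ be independent, let $A_1$ be its affected part, and put $s:=\sum_{A_1}p_\alpha r_\alpha$. Originally, some member of $A_1$ succeeds with probability at most $\varepsilon$. Hence $(1-\varepsilon)s\le1$ and $s\le2$. Afterwards $s$ is unchanged, and that probability is at most $\varepsilon s\le2\varepsilon$. Both before and after,

$$(1-2\varepsilon)\bigl(s+f(A\setminus A_1)\bigr)\le f(A)\le s+f(A\setminus A_1),$$

so the value changes by at most $6\varepsilon$.

Finally, round rewards and probabilities down. Each of these two steps loses a factor of at most $1+\varepsilon$. For probabilities, this follows from the concavity of $\theta\mapsto1-\prod_\alpha(1-\theta p_\alpha)$ on $[0,1]$. □

Through Proposition 15 we work with the modified instance, in which $\mathrm{OPT}\le2$. Define the *mass* of $\alpha$ as $p_\alpha(1+\sqrt{r_\alpha})$. Given $\sigma\in[\varepsilon,1/2]$, call an action *large* if its mass exceeds $\sigma$, and *small* otherwise. The next result uses the representative-set idea of Doron-Arad et al. (2023a).

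**Proposition 11** *Put $L:=\lceil8\Lambda/\sigma\rceil$. In polynomial time one can find a set $R$ of $\varepsilon^{-O(1)}$ large actions with the following property. Some independent set $A^*$ has value at least $\mathrm{OPT}-3\varepsilon$, total mass at most $8\Lambda$, and at most $L$ large actions, all in $R$.*

*Proof* For any independent set, (1) gives $\sum Q_ip_{\alpha_i}r_{\alpha_i}\le2$, and also $\sum Q_ip_{\alpha_i}\le1$. By Cauchy–Schwarz,

$$\sum_iQ_i\,p_{\alpha_i}\bigl(1+\sqrt{r_{\alpha_i}}\bigr)\le1+\sqrt2<5/2.$$

So each action has mass below $3$, and an independent set of mass at least $5$ fails entirely with probability at most $1/2$.

Cut an optimal set, in order of nonincreasing reward, into groups of mass in $[5,8)$ and a possible lighter last group. Keep only the first $\Lambda$ groups. The discarded actions matter only if all these groups fail, so the loss is at most $2\cdot2^{-\Lambda}=2\varepsilon$. The resulting set $A$ has mass at most $8\Lambda$, and hence at most $L$ large actions.

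The large actions fall into $\varepsilon^{-O(1)}$ *types*, each consisting of actions with identical $(p,r)$. Put $K:=L+2L/\varepsilon+1$. For each type $\tau$ choose an independent set $R_\tau\subseteq\tau$ of size $\min\{K,\rho(\tau)\}$. Let $R$ be their union.

Suppose $\alpha\in A\setminus R$ is large, of type $\tau$. If $R_\tau$ spans $\tau$, then some $\beta\in R_\tau$ is not spanned by $A-\alpha$. Replace $\alpha$ by $\beta$, at no loss.

Otherwise $|R_\tau|=K$. Let $I$ consist of those $\gamma\in A-\alpha$ that are large or satisfy $f(A)-f(A-\gamma)>\varepsilon/L$. By submodularity these differences sum to at most $2$, so $|I|<K$. Hence $I+\beta$ is independent for some $\beta\in R_\tau\setminus I$, and $\beta\notin A$. Replace $\alpha$ by $\beta$. If this creates a circuit, delete a member of that circuit outside $I+\beta$. The loss is at most $\varepsilon/L$.

At most $L$ replacements are needed, and none increases the mass. □

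Let $B$ be the large part of $A^*$, which the algorithm will find by enumeration. Let $S$ now denote the set of small actions. Let $\mathcal P$ be the independent-set polytope of $M':=(M/B)|S$, and put $\Phi(x):=F(B+x)$ for $x\in[0,1]^S$.

In defining $\Phi$, $g_\alpha$ and $W_x$, we henceforth round $w_\alpha$ down to a multiple of $\varepsilon^2/n$ for each $\alpha\in S$. This lowers $\Phi$ by at most $\varepsilon$. Thus, for every independent set $Y$ of $M'$ and every $\alpha\in S$,

$$\Phi(A^*\cap S)\ge\mathrm{OPT}-4\varepsilon,\qquad\Phi(Y)\le f(B\cup Y)\le\mathrm{OPT},\qquad w_\alpha\le2p_\alpha\le\frac{2\sigma}{1+\sqrt{r_\alpha}}.\tag{4}$$

In particular $\|g_\alpha\|_\infty\le2\sigma$ and $\|g_\alpha\|_2\le2\sigma$. A *completion* is an independent set $Y$ of $M'$ with $\Phi(Y)\ge\mathrm{OPT}-O(\varepsilon)$.

We use two standard facts.

- $\mathcal P$ is described by $x\ge0$ and the rank inequalities, and the intersection of two matroid polytopes has integral vertices (Edmonds 1970).
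- Given rational polytopes over which linear optimization takes polynomial time, one can find an optimal vertex of their intersection in polynomial time. One can likewise maximize the concave function $\Phi$ over $\mathcal P$ to within $\varepsilon$ (Grötschel et al. 1988).

Irrational objective coefficients and weights below are computed to within $\varepsilon^3/n$. This affects the estimates by only $O(\varepsilon)$.

**Proposition 12** *Let $M'$ have height at most $h$, and let $x\in\mathcal P$ have $\varphi$ fractional coordinates. There are at most $\min\{h,\varphi/2\}$ homogeneous linear equations with the following property. If $z$ satisfies them and is supported on the fractional coordinates, then $x\pm\theta z\in\mathcal P$ for small $\theta>0$.*

*Proof* The sets whose rank inequalities are tight at $x$ are closed under union and intersection. Take a maximal chain $\emptyset=Z_0\subsetneq Z_1\subsetneq\cdots$ of them. By maximality, every tight set is a union of differences $Z_i\setminus Z_{i-1}$. It suffices to require that $z$ sum to zero on each difference containing a fractional coordinate.

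The sum of $x$ on a difference is an integer. So each such difference contains at least two fractional coordinates, and there are at most $\varphi/2$ equations.

Write $x$ as a convex combination of independent sets, with positive coefficients. Each of these sets contains a basis of every $Z_i$. Suppose $\alpha\in Z_i\setminus Z_{i-1}$ is fractional. One of the sets contains $\alpha$, so $\alpha\notin\mathrm{cl}(Z_{i-1})$. Another omits $\alpha$, so $\alpha$ lies on a circuit within $Z_i$. By Proposition 4(a), this happens for at most $h$ indices $i$. □

For unrestricted height we round by the method of Beck and Fiala (1981), in the matroid form of Király et al. (2012).

**Proposition 13** *If $\sigma=\Theta(\varepsilon^{1/2}/\Lambda^3)$, then, given $B$, a completion can be found in time polynomial in the input length and $1/\varepsilon$.*

*Proof* Find $x\in\mathcal P$ maximizing $\Phi$ to within $\varepsilon$.

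Number the at most $2^{2\Lambda}$ reward values in decreasing order. Each dyadic interval of indices defines a set $J$ of small actions. Let $\omega_J$ be the largest $w_\alpha$ in $J$, and ignore sets with no positive $w_\alpha$. Define a row vector with entry $w_\alpha/\omega_J$ for $\alpha\in J$ and zero elsewhere. Each column of the resulting matrix sums to at most $3\Lambda$.

Start with $y=x$, and suppose $y$ has $\varphi>0$ fractional coordinates. Call a row *active* if its entries on these coordinates sum to more than $6\Lambda$. Fewer than $\varphi/2$ rows are active. Maximize the linear objective $\nabla\Phi(x)$ over the points of $\mathcal P$ that preserve the integral coordinates of $y$ and the values of the active rows. Replace $y$ by an optimal vertex. By Proposition 12, it has fewer than $\varphi$ fractional coordinates.

After at most $n$ rounds $y$ is integral, and $\nabla\Phi(x)\cdot(y-x)\ge0$. A row's value changes only after the row becomes inactive, so it changes by at most $6\Lambda$ in total.

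The small actions with reward above $t$ form a disjoint union of at most $3\Lambda$ sets $J$. By (4), each has $\omega_J\le2\sigma/\sqrt{1+t}$. Hence

$$|W_y(t)-W_x(t)|\le\frac{36\Lambda^2\sigma}{\sqrt{1+t}},$$

and the difference vanishes for $t\ge1/\varepsilon$. By (2), $\Phi(y)\ge\Phi(x)-O(\Lambda^5\sigma^2)=\Phi(x)-O(\varepsilon)$. □

For bounded height we will use a larger $\sigma$, for which that rounding is too coarse. The key is that the actions whose selection is in doubt have only a few approximate marginal values. Given weights $u\ge0$, call an independent set *$\Gamma$-stable* if no feasible addition or single exchange raises its weight by more than $\Gamma$.

**Proposition 14** *Let $M'$ have height at most $h$. Given $u$ and $\Gamma>0$, one can partition $S$ in polynomial time into sets $S^+$, $S^-$ and at most $h+1$ classes. Weights within a class differ by at most $2\Gamma$, and every $\Gamma$-stable set contains $S^+$ and avoids $S^-$.*

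*Proof* Put $\alpha$ in $S^-$ if it is spanned by the elements of weight above $u_\alpha+\Gamma$. In any independent set containing $\alpha$, one of those elements can replace it. So stable sets avoid $S^-$.

Put $\alpha$ in $S^+$ if $u_\alpha>\Gamma$ and $\alpha$ is not spanned by the other elements of weight at least $u_\alpha-\Gamma$. If an independent set omits $\alpha$, then either $\alpha$ can be added, or its fundamental circuit has an element of weight below $u_\alpha-\Gamma$. So stable sets contain $S^+$.

The remaining elements of weight at most $\Gamma$ form one class. Among the others, repeatedly choose a heaviest unassigned element $\alpha_i$, and form a class from the unassigned elements of weight at least $u_{\alpha_i}-2\Gamma$.

Since $\alpha_i\notin S^+$, it lies on a circuit $C_i$ whose weights are all at least $u_{\alpha_i}-\Gamma$. All weights in $C_1\cup\dots\cup C_{i-1}$ exceed $u_{\alpha_i}+\Gamma$. Since $\alpha_i\notin S^-$, that union does not span $\alpha_i$. By Proposition 4(a), at most $h$ such classes are formed. □

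**Proposition 15** *Fix $h$, let $M$ have height at most $h$, and let $\sigma=\Theta(\varepsilon^{1/3}/\Lambda)$. Given $B$, a completion can be found in time $2^{O(\Lambda^2/\sigma)}\cdot\mathrm{poly}$.*

*Proof* Constants in this proof may depend on $h$. By Proposition 4(b), $M'$ has height at most $h$. Put $A:=A^*\cap S$. We guess $O(\Lambda/\sigma)$ numbers describing $A$, each from $\varepsilon^{-O(1)}$ possibilities. We try every guess, keep the best independent set obtained, and analyze the correct guess.

*Step 1: bands.* Partition the reward values into $O(\Lambda/\sigma)$ intervals, called *bands*, as follows. First cut them into intervals whose endpoints have ratio at most $1+\sigma$. Then isolate each value carrying more than $\sigma$ of the mass of $A$. Cut the remaining intervals greedily into pieces carrying mass at most $2\sigma$. The bound on the number of bands holds because $A$ has mass at most $8\Lambda$.

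Let band $b$ have least value $s_b$ and greatest value $t_b$, and let $S_b$ be its small actions. Let $m_b$ be $\sum_{A\cap S_b}w_\alpha$, rounded down to a multiple of $\varepsilon^3$. We guess the bands and the numbers $m_b$. Either $s_b=t_b$ or $m_b\sqrt{t_b}\le6\sigma$. Since $t_b-s_b\le\sigma t_b$,

$$(m_b+\varepsilon^3)^2(t_b-s_b)=O(\sigma^3).\tag{5}$$

Say that $x\in[0,1]^S$ *fits* if $m_b\le\sum_{S_b}w_\alpha x_\alpha\le m_b+\varepsilon^3$ for every $b$. Write $x_b$ for the restriction of $x$ to $S_b$, and define

$$U(t):=W_B(t)+\sum_{b:\,s_b>t}m_b,\qquad v_b(x_b):=\int_{s_b}^{t_b}e^{-U}\bigl(1-e^{-W_{x_b}}\bigr).$$

There are fewer than $1/\varepsilon$ bands. So if $x$ fits, then

$$0\le W_B+W_x-U-\sum_b\mathbf 1_{[s_b,t_b)}W_{x_b}\le\varepsilon^2.\tag{6}$$

All these functions vanish beyond $1/\varepsilon$, and the intervals $[s_b,t_b)$ are disjoint. Consequently

$$0\le\Phi(x)-\int(1-e^{-U})-\sum_bv_b(x_b)\le\varepsilon.\tag{7}$$

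*Step 2: cells.* Put $\psi(r):=\int_0^re^{-U}$ and $u_\alpha:=w_\alpha\psi(r_\alpha)=\int e^{-U}g_\alpha$. The set $A$ fits, so (5) and (6) give $\|W_B+W_A-U\|_2^2=O(\Lambda\sigma^2)$. By Cauchy–Schwarz,

$$|\partial_\alpha\Phi(A)-u_\alpha|=O(\sqrt\Lambda\,\sigma^2).$$

By (4), a feasible addition or exchange raises $\Phi(A)$ by at most $4\varepsilon$, and its remainder term in (2) is $O(\sigma^2)$. So it raises the $u$-weight by at most $4\varepsilon+O(\sqrt\Lambda\,\sigma^2)$. For large $\Lambda$, the set $A$ is therefore $\Gamma$-stable with $\Gamma:=\Lambda\sigma^2$.

Apply Proposition 14. A *cell* consists of the actions with $w_\alpha\ge\varepsilon^2$ in one band and one class. We guess the number of members of $A$ in each cell, which is at most $16\Lambda/\varepsilon^2$.

Write $\|g\|_U^2:=\int e^{-U}g^2$. Let $\alpha,\beta$ share a cell, with $r_\alpha\ge r_\beta$. Then $\psi(r_\alpha)-\psi(r_\beta)\le\sigma r_\beta$, and hence

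$$|w_\alpha-w_\beta|\,\psi(r_\beta)\le2\Gamma+\sigma w_\alpha r_\beta .$$

With $\omega:=\max(w_\alpha,w_\beta)$, (4) gives $\omega\le2\sigma$ and $\omega^2r_\beta\le4\sigma^2$. Therefore

$$\begin{aligned}\|g_\alpha-g_\beta\|_U^2&=(w_\alpha-w_\beta)^2\psi(r_\beta)+w_\alpha^2\bigl(\psi(r_\alpha)-\psi(r_\beta)\bigr)\\&\le2\Gamma\omega+2\sigma\omega^2r_\beta=O(\Lambda\sigma^3)=O(\varepsilon).\end{aligned}\tag{8}$$

An action that belongs to a class but to no cell has $\|g_\alpha\|_U^2\le\varepsilon^3$.

*Step 3: a point that is integral outside $h$ bands.* A *configuration* of band $b$ is a set $X\subseteq S_b$ that satisfies the fitting inequalities for $b$, has the guessed cell counts, contains $S^+\cap S_b$, and avoids $S^-$. Let $\mathcal Q_b$ be the convex hull of the points $(X,v_b(X))$ over all configurations.

Linear optimization over $\mathcal Q_b$ is a longest-path problem in an acyclic graph of size polynomial in $n$ and $1/\varepsilon$. Scan $S_b$ by nonincreasing reward, recording the cell counts and the sum $\xi$ of the selected $w_\alpha$. This sum is a multiple of $\varepsilon^2/n$. Selecting $\alpha$ contributes $e^{-\xi}(1-e^{-w_\alpha})(\psi(r_\alpha)-\psi(s_b))$ to $v_b$.

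We can thus find an optimal vertex $(x,\nu)$ of the program

$$\text{maximize }\sum_b\nu_b\quad\text{such that}\quad x\in\mathcal P,\quad(x_b,\nu_b)\in\mathcal Q_b\ \text{ for all } b.$$

The set $A$ gives a feasible point. The vector $x$ fits, and $\nu_b\le v_b(x_b)$ by concavity. So (7) gives $\Phi(x)\ge\Phi(A)-\varepsilon$.

If $x_b$ is not integral, then $(x_b,\nu_b)$ is not a vertex of $\mathcal Q_b$. It can then move both ways within $\mathcal Q_b$ along some nonzero direction. That direction vanishes on the integral coordinates of $x_b$. If this happened in more than $h$ bands, a nonzero combination of the directions would satisfy the equations of Proposition 12, and $(x,\nu)$ would not be a vertex. So $x$ is integral outside at most $h$ bands.

*Step 4: rounding.* Maximize the linear objective $\nabla\Phi(x)$ over the points of $\mathcal P$ that preserve the integral coordinates of $x$, its cell sums, and its sums $\sum_{S_b}w_\alpha x_\alpha$. Let $y$ be an optimal vertex.

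At most $h(h+2)$ of the preserved sums involve fractional coordinates. By Proposition 12, $y$ has at most $h(h+3)$ fractional coordinates. The function $W_y-W_x$ vanishes outside at most $h$ intervals $[s_b,t_b)$, and on each it has absolute value at most $m_b+\varepsilon^3$. By (2) and (5), $\Phi(y)\ge\Phi(x)-O(\varepsilon)$.

Now maximize the linear objective $\nabla\Phi(y)$ over the points of $\mathcal P$ that preserve the integral coordinates of $y$ and its cell sums. The cells are disjoint and their sums are integers. So this region is a face of the intersection of $\mathcal P$ with a partition matroid polytope, and an optimal vertex $z$ is integral.

The vector $z-y$ has at most $h(h+3)$ nonzero coordinates, all belonging to classes, and it sums to zero on each cell. By (8) and the sentence following it, $\|W_z-W_y\|_U^2=O(\varepsilon)$.

Finally, $y$ fits, so $W_B+W_y\ge U$. Also $\|W_z-W_y\|_\infty\le2\sigma h(h+3)\le1$, so $W_B+W_z\ge U-1$. The remainder in (2) is therefore at most $\frac e2\|W_z-W_y\|_U^2$. Hence $\Phi(z)\ge\Phi(y)-O(\varepsilon)$, and $z$ is a completion. □

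These steps combine into the following algorithm. Take $\sigma$ to be $\varepsilon^{1/2}/\Lambda^3$ in general, and $\varepsilon^{1/3}/\Lambda$ for bounded height, in each case rounded down to a power of two.

**algorithm** MATROID SELECTION$(\mathcal A,r,p,M,\varepsilon)$
  **for** $i=0,\dots,\lceil\log_2n\rceil$ **do**
    divide the original rewards by $2^i\max_\alpha p_\alpha r_\alpha$
    discretize as in Proposition 10, and compute $R$ as in Proposition 11
    **foreach** independent $B\subseteq R$ with $|B|\le L$ **do**
      run the procedure of Proposition 13 or 15
      if it returns a set $Y$, record $B\cup Y$
  **return** the recorded set of greatest original value

**Theorem 16** *For $0<\varepsilon\le1/2$, an $\varepsilon$-optimal solution of $P(\mathcal A,r,p,M)$ can be found deterministically in time $2^{O(\varepsilon^{-1/2}\log^5(1/\varepsilon))}\cdot\mathrm{poly}$. For matroids of height at most a fixed $h$, time $2^{O(\varepsilon^{-1/3}\log^3(1/\varepsilon))}\cdot\mathrm{poly}$ suffices.*

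*Proof* OPT lies between $\max_\alpha p_\alpha r_\alpha$ and $n$ times that number. So for some $i$ the scaled optimum lies in $[1/2,1]$. For that $i$, one choice of $B$ is the large part of $A^*$. By Propositions 10, 13 and 15, the set then recorded has relative error $O(\varepsilon)$. Every recorded set is independent.

There are at most $(|R|+1)^L=2^{O(\Lambda^2/\sigma)}$ choices of $B$ for each $i$, and each takes at most $2^{O(\Lambda^2/\sigma)}\cdot\mathrm{poly}$ time. Substitute the two values of $\sigma$, and run the algorithm with $\varepsilon$ reduced by a suitable constant factor. □

We close with three observations.

1. The proof of Theorem 9(a) has $n=3N$. So exact solution takes $O(n^3)$ operations at height two, but $\Omega(2^{n/3}/\sqrt n)$ queries at height three. The hard matroids are direct sums of a uniform matroid and a paving matroid, and Theorem 5 solves the problem on either summand.

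2. The change at height three also occurs without an oracle. Given a graph on the levels, declare $L_T$ independent exactly when $T$ is a clique. Independence is then easy to test. By Proposition 7, an optimal selection reveals whether there is a clique on half the vertices, so exact solution is NP-hard for these matroids.

3. Theorem 9 concerns the worst case over each class. Particular families of greater height can still be easy. For example, the dynamic program in Theorem 5 extends to partition matroids with any fixed number of parts.
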